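# A SHORT PROOF OF THE CAUCHY-LIKE STRUCTURE OF CYCLIC REDUCTION FOR A RICCATI EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the algebraic Riccati equation $XCX-XE-AX+B=0$ whose $n\times n$ coefficients form a diagonal plus rank-$r$ block matrix, as happens in transport theory. Bini, Meini and Poloni found explicit displacement equations for the iterates of Cyclic Reduction (CR) applied to Ramaswami's unilateral form of this equation. We give a short proof of their theorem, with the same generators and recurrences, assuming only that the iterates exist. The three displacement equations are the coefficients of one identity $L\varphi(z)=\varphi(z)R(z)$ with $L$ constant. This identity holds initially because $L$ commutes with $L-zI$, and it passes to the next step by a multiplication and a comparison of even powers of $z$. When the nodes of the displacement operator are distinct, the known cost of $O(rn^2)$ arithmetic operations (ops) per step follows.

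**Key words.** Nonsymmetric algebraic Riccati equation, cyclic reduction, displacement rank, Cauchy-like matrix, Graeffe iteration.

**AMS subject classifications.** 15A24, 65F05, 65H10

## 1. Introduction

A discretized model of neutron transport [10] leads to the nonsymmetric algebraic Riccati equation

$$XCX-XE-AX+B=0, \tag{1.1}$$

with coefficients of the form

$$A=\Delta-\widetilde e q^T,\qquad B=\widetilde e e^T,\qquad C=\widetilde q q^T,\qquad E=D-\widetilde q e^T. \tag{1.2}$$

Here $D,\Delta\in\mathbb R^{n\times n}$ are diagonal and $e,q,\widetilde e,\widetilde q\in\mathbb R^{n\times r}$. In the transport problem $r=1$, each of $D$ and $\Delta$ has distinct positive diagonal entries, and one looks for the minimal positive solution.

General methods such as Newton's iteration, Cyclic Reduction (CR) [3] and the doubling algorithm [8] take $O(n^3)$ ops per step. For the transport problem, Bini, Iannazzo and Poloni [2] lowered the cost of a Newton step to $O(n^2)$ by means of displacement structure [9]. Bini, Meini and Poloni [4] did the same for CR and for doubling. Their main theorem [4, Theorem 3.2] gives explicit generators for the displacements $\mathcal DA_j^{(k)}-A_j^{(k)}\mathcal D$, $j=-1,0,1$, of the CR iterates, where $\mathcal D$ is a fixed diagonal matrix. In particular, these displacements have rank at most $5r$ for as long as CR can be carried out.

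The only earlier proof that we know is the one in [4]. It substitutes the three displacement equations into the rules for the displacement of a product and of an inverse, and then cancels and regroups terms. The expansion has 11 terms for $j=-1$, which is the case written out there. It has 11 more for $j=1$ and 27 for $j=0$.

In this paper we prove the same theorem without these expansions. We show that the Laurent polynomial $\varphi^{(k)}(z)=z^{-1}A_{-1}^{(k)}+A_0^{(k)}+zA_1^{(k)}$ satisfies

$$L\,\varphi^{(k)}(z)=\varphi^{(k)}(z)\,R^{(k)}(z),$$

where $L$ and $R^{(k)}(z)$ are low-rank corrections of $\mathcal D$, and $L$ depends neither on $z$ nor on $k$. Since $L$ is constant, the inductive step reduces to a parity argument. It treats the three equations at once and produces the recurrences for the generators.

Several ingredients come from earlier work. The product form (2.3) of a CR step, a matrix version of Graeffe's iteration, is classical [1, 3]. The derivation of Ramaswami's equation from a linear pencil by scaling a block column is in [5]. A commutation argument is used in [4, Section 4], for the doubling algorithm. Finally, it is remarked in [4], after the proof of the theorem, that the displacement equations result from imposing a particular form on the generators of $\varphi^{(k)}(z)$, so equation (3.5) below is implicit there. Our contribution is to rewrite that equation with a constant left factor and to prove it directly.

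Section 2 fixes the notation. Section 3 contains the proof, which uses no outside result, and then recalls how the cost bound follows. Section 4 draws the conclusions.

## 2. Preliminary tools

### 2.1. The unilateral equation

For a real parameter $\tau$, Ramaswami's reduction [12] associates with (1.1) the equation $A_1Y^2+A_0Y+A_{-1}=0$, where

$$A_{-1}=\begin{bmatrix}I-\tau E&0\\ \tau B&0\end{bmatrix},\qquad
A_0=\begin{bmatrix}-I&\tau C\\0&-I-\tau A\end{bmatrix},\qquad
A_1=\begin{bmatrix}0&0\\0&I\end{bmatrix}. \tag{2.1}$$

If $X$ solves (1.1), then $Y=\begin{bmatrix}I-\tau E+\tau CX&0\\X&0\end{bmatrix}$ solves the unilateral equation.

### 2.2. Cyclic reduction

Starting from $A_j^{(0)}=A_j$, and writing $K^{(k)}=(A_0^{(k)})^{-1}$, CR computes

$$\begin{aligned}
A_{\pm1}^{(k+1)}&=-A_{\pm1}^{(k)}K^{(k)}A_{\pm1}^{(k)},\\
A_0^{(k+1)}&=A_0^{(k)}-A_{-1}^{(k)}K^{(k)}A_1^{(k)}-A_1^{(k)}K^{(k)}A_{-1}^{(k)}.
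\end{aligned} \tag{2.2}$$

We say that *step $k$ is defined* if $A_0^{(i)}$ is nonsingular for $0\le i<k$. For the transport problem with $1/\tau\ge\max_i\max(A_{ii},E_{ii})$, every step is defined. We refer to [3, 7] for this fact and for convergence, neither of which is needed below.

Split $\varphi^{(k)}(z)$ into its even and odd parts:

$$\varphi^{(k)}(z)=A_0^{(k)}+\omega^{(k)}(z),\qquad \omega^{(k)}(z)=z^{-1}A_{-1}^{(k)}+zA_1^{(k)}.$$

With the abbreviations $K=K^{(k)}$ and $\omega=\omega^{(k)}(z)$, equations (2.2) say that $\varphi^{(k+1)}(z^2)=A_0^{(k)}-\omega K\omega$. Equivalently,

$$\varphi^{(k+1)}(z^2)=(I-\omega K)\,\varphi^{(k)}(z)=\varphi^{(k)}(z)\,(I-K\omega). \tag{2.3}$$

### 2.3. Cauchy-like matrices

We use the displacement operator

$$\nabla T=\mathcal DT-T\mathcal D,\qquad \mathcal D=\begin{bmatrix}I-\tau D&0\\0&I+\tau\Delta\end{bmatrix}.$$

The diagonal entries $\gamma_1,\dots,\gamma_{2n}$ of $\mathcal D$ are its *nodes*. If $\nabla T=UV$, where $U$ has $\rho$ columns, we call $U,V$ *generators of width $\rho$* for $T$. When the nodes are distinct and $\rho$ is small, $T$ is Cauchy-like away from its diagonal. Such matrices are called *Trummer-like* in [4, 11].

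## 3. Structure analysis of cyclic reduction

### 3.1. Block structure

**Lemma 3.1.** *If step $k$ is defined, then the second block column of $A_{-1}^{(k)}$ and the first block column of $A_1^{(k)}$ are zero.*

*Proof.* This holds in (2.1), and (2.2) changes $A_{\pm1}^{(k)}$ only by multiplication on the left. □

### 3.2. Rank structure

Set

$$a=\tau\begin{bmatrix}\widetilde q\\0\end{bmatrix},\qquad b=\tau\begin{bmatrix}0\\\widetilde e\end{bmatrix},\qquad u_0=-(a+b),\qquad w=\begin{bmatrix}e^T&-q^T\end{bmatrix}. \tag{3.1}$$

The following is [4, Theorem 3.2], whose formulas correspond to the normalization $\tau=1$. No positivity of the data is required.

**Theorem 3.2.** *Apply CR to (2.1), with coefficients (1.2). If step $k$ is defined, then*

$$\begin{aligned}
\nabla A_{-1}^{(k)}&=A_{-1}^{(k)}a\,s_0^{(k)}+A_0^{(k)}b\,t_{-1}^{(k)}+u_0wA_{-1}^{(k)},\\
\nabla A_0^{(k)}&=A_{-1}^{(k)}a\,s_1^{(k)}+A_0^{(k)}a\,s_0^{(k)}+A_0^{(k)}b\,t_0^{(k)}+A_1^{(k)}b\,t_{-1}^{(k)}+u_0wA_0^{(k)},\\
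\nabla A_1^{(k)}&=A_0^{(k)}a\,s_1^{(k)}+A_1^{(k)}b\,t_0^{(k)}+u_0wA_1^{(k)},
\end{aligned} \tag{3.2}$$

*where the $r\times 2n$ matrices $s_j^{(k)},t_j^{(k)}$ are given by*

$$\begin{aligned}
s_0^{(0)}&=\begin{bmatrix}e^T&0\end{bmatrix},&\qquad s_0^{(k+1)}&=s_0^{(k)}-s_1^{(k)}K^{(k)}A_{-1}^{(k)},\\
s_1^{(0)}&=\begin{bmatrix}0&q^T\end{bmatrix},& s_1^{(k+1)}&=-s_1^{(k)}K^{(k)}A_1^{(k)},\\
t_{-1}^{(0)}&=-\begin{bmatrix}e^T&0\end{bmatrix},& t_{-1}^{(k+1)}&=-t_{-1}^{(k)}K^{(k)}A_{-1}^{(k)},\\
t_0^{(0)}&=-\begin{bmatrix}0&q^T\end{bmatrix},& t_0^{(k+1)}&=t_0^{(k)}-t_{-1}^{(k)}K^{(k)}A_1^{(k)}.
\end{aligned} \tag{3.3}$$

*In particular, the three displacements have rank at most $3r$, $5r$ and $3r$, respectively.*

*Proof.* Let

$$L=\mathcal D+(a+b)w=\begin{bmatrix}I-\tau E&-\tau C\\ \tau B&I+\tau A\end{bmatrix},$$

$$R^{(k)}(z)=\mathcal D+a\bigl(s_0^{(k)}+zs_1^{(k)}\bigr)+b\bigl(t_0^{(k)}+z^{-1}t_{-1}^{(k)}\bigr).$$

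We prove by induction the identity of Laurent polynomials

$$L\,\varphi^{(k)}(z)=\varphi^{(k)}(z)\,R^{(k)}(z). \tag{3.4}$$

By (2.1), $\varphi^{(0)}(z)=(L-zI)J$ with $J=\operatorname{diag}(z^{-1}I,-I)$. Since $L$ commutes with $L-zI$, we have $L\varphi^{(0)}(z)=\varphi^{(0)}(z)J^{-1}LJ$. This is (3.4) for $k=0$, because

$$J^{-1}LJ=\mathcal D+(za-b)\begin{bmatrix}z^{-1}e^T&q^T\end{bmatrix}=R^{(0)}(z).$$

Now assume (3.4), and let step $k+1$ be defined. Multiply (3.4) by $I-\omega K$ on the left and by $I-K\omega$ on the right. By (2.3),

$$(I-\omega K)\,L\,\varphi^{(k+1)}(z^2)=\varphi^{(k+1)}(z^2)\,R^{(k)}(z)\,(I-K\omega).$$

Keep only the even powers of $z$. Since $\omega$ is odd and $L$ is constant, this leaves

$$L\,\varphi^{(k+1)}(z^2)=\varphi^{(k+1)}(z^2)\Bigl[\mathcal D+a\bigl(s_0^{(k)}-s_1^{(k)}K\,z\omega\bigr)+b\bigl(t_0^{(k)}-t_{-1}^{(k)}K\,z^{-1}\omega\bigr)\Bigr].$$

As $z\omega=A_{-1}^{(k)}+z^2A_1^{(k)}$ and $z^{-1}\omega=A_1^{(k)}+z^{-2}A_{-1}^{(k)}$, the bracket is $R^{(k+1)}(z^2)$ by (3.3). This completes the induction.

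Finally, since $L=\mathcal D-u_0w$, identity (3.4) reads

$$\nabla\varphi^{(k)}(z)=\varphi^{(k)}(z)\,a\bigl(s_0^{(k)}+zs_1^{(k)}\bigr)+\varphi^{(k)}(z)\,b\bigl(t_0^{(k)}+z^{-1}t_{-1}^{(k)}\bigr)+u_0w\,\varphi^{(k)}(z). \tag{3.5}$$

Lemma 3.1 gives $A_1^{(k)}a=A_{-1}^{(k)}b=0$, so the coefficients of $z^{-1}$, $z^0$ and $z$ in (3.5) are the three equations (3.2). □

Equation (3.5) also shows that $\nabla\varphi^{(k)}(z)$ has rank at most $3r$ for every $z\ne0$. In [4] this bound is first obtained by a separate argument, which inverts $\varphi^{(0)}(z)$ by the Sherman–Morrison formula.

### 3.3. The cost of the algorithm

For completeness, we show how the operation count of [4] follows from Theorem 3.2. The method is essentially that of [4], except that we store the iterates as full matrices. We work in exact arithmetic and make no claim about numerical stability.

At step $k$, CR approximates the solution of (1.1) by the $(2,1)$ block $X^{(k)}$ of $Y^{(k)}=-(\widehat A^{(k)})^{-1}A_{-1}$, where

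$$\widehat A^{(0)}=A_0,\qquad \widehat A^{(k+1)}=\widehat A^{(k)}-A_1^{(k)}K^{(k)}A_{-1}^{(k)}.$$

Suppose that the nodes are distinct, as they are in the transport problem with $\tau>0$. We use two standard facts about a matrix $T$ with known generators $U,V$ of width $\rho\ge1$.

1. The off-diagonal entries $T_{ij}=(UV)_{ij}/(\gamma_i-\gamma_j)$ can be computed in $O(\rho n^2)$ ops.
2. If $T$ is nonsingular and its diagonal is known, then linear systems with matrix $T$ or $T^T$ and $m$ right-hand sides can be solved in $O((\rho+m)n^2)$ ops. This is the Gohberg–Kailath–Olshevsky algorithm [6], in the pivoted form for Trummer-like matrices given in [11, Section 6].

**Corollary 3.3.** *Let the nodes be distinct, let step $k$ be defined, and let the matrices $A_j^{(k)},s_j^{(k)},t_j^{(k)}$ be given. If $A_0^{(k)}$ is nonsingular, the corresponding matrices at step $k+1$ can be computed in $O(rn^2)$ ops. If $\widehat A^{(k)}$ is nonsingular, $X^{(k)}$ can be computed in $O(rn^2)$ ops.*

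*Proof.* Each operation below costs $O(rn^2)$ ops. Form generators of width $5r$ for $A_0^{(k)}$ from (3.2). By fact 2, we can multiply $K^{(k)}$ on either side by $O(r)$ vectors. By (2.2), we can do the same with each $A_j^{(k+1)}$ without forming it. This gives the updates (3.3), the generators in (3.2) at step $k+1$, and the row sums of each $A_j^{(k+1)}$. Fact 1 yields the off-diagonal entries, and the row sums then yield the diagonal ones.

For the second claim, let $P=\operatorname{diag}(I,0)$. Lemma 3.1 and (2.2) give $\widehat A^{(i+1)}-\widehat A^{(i)}=(A_0^{(i+1)}-A_0^{(i)})P$ for $i<k$, so

$$\widehat A^{(k)}=A_0+(A_0^{(k)}-A_0)P.$$

Since $P$ commutes with $\mathcal D$, equations (3.2) provide generators of width $O(r)$ for $\widehat A^{(k)}$. Applying $\nabla$ to $\widehat A^{(k)}Y^{(k)}=-A_{-1}$ gives

$$\nabla Y^{(k)}=(\widehat A^{(k)})^{-1}\Bigl[(\nabla\widehat A^{(k)})(\widehat A^{(k)})^{-1}A_{-1}-\nabla A_{-1}\Bigr].$$

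Hence fact 2 yields generators of width $O(r)$ for $Y^{(k)}$. The block $X^{(k)}$ contains no diagonal entry of $Y^{(k)}$, so fact 1 recovers it. □

## 4. Conclusions

For as long as CR is defined, its iterates for the problem (1.2), (2.1) satisfy the single relation $L\varphi^{(k)}(z)=\varphi^{(k)}(z)R^{(k)}(z)$. The displacement equations of Bini, Meini and Poloni are the coefficients of this relation. Their four recurrences express that $R^{(k+1)}(z^2)$ is the even part of $R^{(k)}(z)(I-K\omega)$. This operation fixes $\mathcal D$ and acts on the correction $R^{(k)}(z)-\mathcal D$ only from the right. The columns of the correction therefore stay in the span of the columns of $a$ and $b$, which explains why the displacement rank remains bounded.

## References

[1] D. A. Bini, L. Gemignani, and B. Meini. Computations with infinite Toeplitz matrices and polynomials. *Linear Algebra Appl.*, 343/344:21–61, 2002.

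[2] D. A. Bini, B. Iannazzo, and F. Poloni. A fast Newton's method for a nonsymmetric algebraic Riccati equation. *SIAM J. Matrix Anal. Appl.*, 30:276–290, 2008.

[3] D. A. Bini, G. Latouche, and B. Meini. *Numerical Methods for Structured Markov Chains*. Oxford University Press, New York, 2005.

[4] D. A. Bini, B. Meini, and F. Poloni. Fast solution of a certain Riccati equation through Cauchy-like matrices. *Electron. Trans. Numer. Anal.*, 33:84–104, 2009. Our references to its text and numbering follow the preprint version.

[5] D. A. Bini, B. Meini, and F. Poloni. Transforming algebraic Riccati equations into unilateral quadratic matrix equations. *Numer. Math.*, 116:553–578, 2010.

[6] I. Gohberg, T. Kailath, and V. Olshevsky. Fast Gaussian elimination with partial pivoting for matrices with displacement structure. *Math. Comp.*, 64(212):1557–1576, 1995.

[7] C.-H. Guo. Efficient methods for solving a nonsymmetric algebraic Riccati equation arising in stochastic fluid models. *J. Comput. Appl. Math.*, 192(2):353–373, 2006.

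[8] X.-X. Guo, W.-W. Lin, and S.-F. Xu. A structure-preserving doubling algorithm for nonsymmetric algebraic Riccati equation. *Numer. Math.*, 103(3):393–412, 2006.

[9] G. Heinig and K. Rost. *Algebraic Methods for Toeplitz-like Matrices and Operators*. Birkhäuser, Basel, 1984.

[10] J. Juang and W.-W. Lin. Nonsymmetric algebraic Riccati equations and Hamiltonian-like matrices. *SIAM J. Matrix Anal. Appl.*, 20(1):228–243, 1999.

[11] F. Poloni. A note on the $O(n)$-storage implementation of the GKO algorithm and its adaptation to Trummer-like matrices. *Numer. Algorithms*, 55:115–139, 2010. arXiv:0903.4569.

[12] V. Ramaswami. Matrix analytic methods for stochastic fluid flows. In *Proceedings of the 16th International Teletraffic Congress*. Elsevier Science, 1999.
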